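\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[round,comma]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\begin{center}
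{\sc On the minimal separation for clustering\\ and nonparametric mixture estimation}
\vspace{0.5cm}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider two clusters which fill the unit cube of $\R^d$, $d\geq2$, except for an empty gap of width $\delta$ around the graph of an unknown $\beta$-H\"older function, $\beta\geq1$. On the clusters, the density is only known to lie between $1-\eta$ and $1+\eta$. For every fixed $\eta\in(0,1)$, we show that the width needed to cluster $n$ observations consistently has exact order $n^{-\beta/(\beta+d-1)}$. Below a small multiple of this width, the gap can be hidden: no test detects it, and the minimax misclassification error is asymptotically at least $(1-\eta)/4$. Mixture components then cannot be estimated consistently by any method, if the response is allowed to depend on the covariates within each group. Above a large multiple, the minimax error is $\delta\exp(-\Theta(n\delta^{1+(d-1)/\beta}))$ for small $\delta$. For Lipschitz boundaries, the separation $(\log n/n)^{1/d}$ required by Auray, Klutchnikoff and Rouvi\`ere can therefore be reduced to $n^{-1/d}$, and no further. The lower bound rests on a multiscale moment matching construction.
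\end{abstract}

\section{Introduction}
The components of a nonparametric mixture
$$f(t)=\sum_{i=1}^M\alpha_if_i(t),\quad t\in\R,$$
cannot be recovered from $f$ alone. \cite{akr} study the case where each response $Y$ comes with a covariate $X\in\R^d$ that is informative about its hidden label. They cluster the covariates and then compute a kernel estimate in each cluster. The $L_1$-risk of this two-step method exceeds that of an oracle who knows the labels by at most a multiple of the maximal misclassification error $\varphi_n$, plus an exponentially small term. For single linkage, they prove that $\varphi_n$ is small when the groups are carried by regular high-density sets whose distance exceeds a multiple of $(\log n/n)^{1/d}$. We ask how far this distance can be reduced if arbitrary procedures are allowed.
\bigskip

Sufficient conditions of this type are well known. They are given by \cite{mhl} and \cite{ac} for algorithms based on pairwise distances, and by \cite{snz} for clusters bounded by Lipschitz graphs. For full-dimensional clusters they all amount to $n^{-1/d}$ up to logarithmic factors. Much less is known about necessity. \cite{ac} shows that at distance of order $n^{-1/d}$ every method may make \emph{at least one} mistake. One mistake is harmless for density estimation, where only the proportion of errors counts. He also obtains a non-vanishing proportion of errors for clusters of dimension one and, with a polylogarithmic loss in the separation, of dimension two. He leaves higher dimensions open (Section~3 of the arXiv version). The lower bound of \cite{cd} for the cluster tree does not settle the question, because it cuts a cluster whose cross-section is as small as the separation. A gap between two large regular clusters is very long, and weak evidence can be accumulated along it. \cite{achz} and \cite{cz} show, in the detection of an anomalous path in a planar lattice, that such accumulation does reveal signals whose local strength tends to zero.
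\bigskip

We determine the minimal separation up to a constant factor in every dimension $d\geq2$. The setting consists of two clusters separated by a $\beta$-H\"older graph, with a density known only up to a fixed, arbitrarily small, relative error. The answer is
$$\delta_n^*=n^{-\frac{\beta}{\beta+d-1}}.$$
The main result is the lower bound. When the width is below a small multiple of $\delta_n^*$, a gap crossing the whole cube can be placed at any height of the allowed range, or left out, with a negligible effect on the law of the sample. For $\beta=1$ this gives the bound left open by \cite{ac}, for the expected proportion of errors, and removes the logarithmic loss in dimension two. The quantity $\delta_n^*$ is classical as the \emph{accuracy} with which the boundary of a support can be estimated \citep{kt}. The local perturbations behind that result move a boundary by about $\delta_n^*$, whereas we have to move it by a constant. Indeed, our lower bound is false for exactly uniform densities as soon as $\beta<d-1$.
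\bigskip

The proof hides the gap among decoys, which are small pieces of surface along which the density is slightly raised or lowered. Moment matching between priors goes back at least to \cite{lns}, and \cite{wy} use Chebyshev polynomials to make zero probabilities look like small positive ones. We apply such a step at every scale while keeping the gap continuous and smooth. The recursion is close in spirit to the composition of gadgets that protects circuits against random probing \citep{ais}. Its analysis borrows from the treatment of sparse errors by \cite{gacs} and from the recursion of \cite{dr}. The new ingredient is a local random refinement of a surface which lowers the degree of polynomials (Lemma~\ref{lem:refine}).
\bigskip

Section~\ref{sec:model} describes the model and states the lower bound. Section~\ref{sec:proc} treats the uniform case and gives a procedure that succeeds above the threshold. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs.

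\section{A lower bound for all procedures}
\label{sec:model}

\subsection{The statistical problem}
Fix $d\geq2$, $\beta\geq1$, $L>0$ and $\eta\in(0,1)$. Unless otherwise stated, constants depend only on these four numbers, and $c,C$ denote positive constants that may change from line to line. Points of $\R^d$ are written $x=(x',x_d)$.

Let $m$ be the largest integer strictly less than $\beta$. Let $\Gamma$ be the set of functions $\gamma:[0,1]^{d-1}\to[1/4,3/4]$ whose partial derivatives of orders $1,\dots,m$ are bounded by $L$, and whose derivatives of order $m$ are $(\beta-m)$-H\"older with constant $L$. For $\beta=1$ these are the $L$-Lipschitz functions. The \emph{gap} of width $\delta$ around $\gamma$ is
$$V_\gamma=\{x\in[0,1]^d:|x_d-\gamma(x')|<\delta/2\}.$$
We denote by $\cG(\delta)$ the set of probability densities $g$ on $[0,1]^d$ such that, for some $\gamma\in\Gamma$,
$$g=0\ \text{ on }V_\gamma\qquad\text{and}\qquad|g-1|\leq\eta\ \text{ on }[0,1]^d\setminus V_\gamma.$$
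We denote by $\cG_0$ the set of densities with $|g-1|\leq\eta$ on the whole cube.
\bigskip

Let $X_1,\dots,X_n$ be independent with density $g\in\cG(\delta)$. The label $I_k$ equals $1$ if $X_k$ lies below the gap and $2$ otherwise. A clustering procedure computes labels $\hat I_1,\dots,\hat I_n\in\{1,2\}$ from $X_1,\dots,X_n$. The criterion of \cite{akr} and its minimax value are
$$\varphi_n=\max_{1\leq k\leq n}\p(\hat I_k\neq I_k),\qquad\varphi_n^*(\delta)=\inf_{\hat I}\sup_{g\in\cG(\delta)}\varphi_n.$$
To make sure that the lower bound does not come from the numbering of the clusters, we also use
$$\err(\hat I,I)=\min_\pi\frac1n\sum_{k=1}^n\1\{\pi(\hat I_k)\neq I_k\},$$
where $\pi$ runs over the two permutations of $\{1,2\}$. Clearly $\e\,\err(\hat I,I)\leq\varphi_n$. Finally, we set
$$\lambda=n\delta^{1+(d-1)/\beta},$$
so that $\lambda=1$ when $\delta=\delta_n^*$.

\subsection{Discussion on the model}
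\paragraph{Link with single linkage.} The level set $\{g\geq1-\eta\}$ has two connected components. They are Lipschitz domains, they carry all the mass, and their distance lies between $c\delta$ and $\delta$. The model is thus a favorable case of that of \citet[Theorem~3.1]{akr}, whose result applies when $\delta\geq C(\log n/n)^{1/d}$.

\paragraph{Sources of difficulty.} There is no overlap, no outlier, no small cluster and no bottleneck. A lower bound in this model is therefore due to the width of the gap, and it carries over to all larger models. As in the paper just cited, no smoothness is required of $g$ on the clusters.

\subsection{An invisible gap}
For a prior $\mu$ on densities, let $P^n_\mu=\int g^{\otimes n}\,\mu(dg)$ be the law of the sample.

\begin{theo}
\label{theo:hide}
For every $r>0$ there exist $c_0>0$ and $n_0$ with the following property. Let $n\geq n_0$ and $0<\delta\leq c_0\delta_n^*$. There exist a prior $\mu_0$ on $\cG_0$ and, for each $y\in[1/4+\delta^{1/3},3/4-\delta^{1/3}]$, a prior $\mu_y$ on $\cG(\delta)$ such that $\|\gamma-y\|_\infty\leq\delta^{1/3}$ holds $\mu_y$-almost surely and
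$$\mathrm{TV}\big(P^n_{\mu_y},P^n_{\mu_0}\big)\leq n^{-r}.$$
\end{theo}

To state the consequence for mixtures, fix two distinct densities $p_1,p_2$ on $\R$. Given $X=x$, let $Y$ have density $p_1$ if $x_d\leq1/2$ and $p_2$ otherwise. The component $f_i$ is the density of $Y$ given $I=i$. It is a convex combination of $p_1$ and $p_2$, so it can be made as smooth as one wishes.

\begin{cor}
\label{cor:lower}
Let $c_0$ correspond to $r=1$ in Theorem~\ref{theo:hide}, and let $0<\delta_n\leq c_0\delta_n^*$.
\begin{enumerate}
\item[(i)] For $n\geq n_0$, the two maximal error probabilities of any test of $\cG_0$ against $\cG(\delta_n)$ add up to at least $1-1/n$.
\item[(ii)] Over all clustering procedures,
$$\liminf_{n\to\infty}\ \inf_{\hat I}\sup_{g\in\cG(\delta_n)}\e\,\err(\hat I,I)\geq\frac{1-\eta}4.$$
\item[(iii)] Over all estimators based on $(X_1,Y_1),\dots,(X_n,Y_n)$,
$$\liminf_{n\to\infty}\ \inf_{\hat f_1,\hat f_2}\sup_{g\in\cG(\delta_n)}\e\min_\pi\max_{i=1,2}\|\hat f_{\pi(i)}-f_i\|_1\geq\frac{1-\eta}8\|p_1-p_2\|_1.$$
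\end{enumerate}
\end{cor}

The rule that always cuts the cube at $x_d=1/2$ has $\varphi_n\leq(1+\eta)/4$. By (ii), when $\eta$ is small, no procedure does appreciably better in the worst case. By (i), even the number of clusters cannot be estimated.

\begin{rem}
In (iii), $Y$ depends on $X$ within a group, as the model of \cite{akr} permits. If $X$ and $Y$ were assumed independent given $I$, the responses could help to locate the gap. We claim no lower bound for methods that exploit such an assumption.
\end{rem}

\section{Clustering procedures}
\label{sec:proc}

\subsection{The uniform example}
Theorem~\ref{theo:hide} holds for every $\eta>0$, but a perfectly flat background would not do.

\begin{pro}
\label{pro:unif}
Suppose that $\delta_n\to0$ and $n\delta_n^2\to\infty$. There is a procedure for which $\varphi_n\to0$, uniformly over the densities of $\cG(\delta_n)$ that are constant outside the gap.
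\end{pro}

When $\beta<d-1$, the width $n^{-1/2}$ is polynomially smaller than $\delta_n^*$. For example, take Lipschitz boundaries in $\R^3$. Any width much larger than $n^{-1/2}$ suffices for uniform densities, while an uncertainty of one percent on the density raises the requirement to $n^{-1/3}$.

\subsection{Searching for an empty gap}
We return to the whole class $\cG(\delta)$. Choose any $\hat\gamma\in\Gamma$ such that $V_{\hat\gamma}$ contains no observation. Such functions form almost surely a nonempty compact set for the supremum norm, so the choice can be made measurably. Set $\hat I_k=1$ if $X_k$ is below the graph of $\hat\gamma$, and $\hat I_k=2$ otherwise. This procedure uses $\delta$, $\beta$ and $L$, and we do not discuss its computational cost.

\begin{theo}
\label{theo:upper}
There exist positive constants $C_0,\delta_0,c,C$ such that, whenever $C_0\delta_n^*\leq\delta\leq\delta_0$,
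$$c\,\delta e^{-C\lambda}\leq\varphi_n^*(\delta)\leq C\delta e^{-c\lambda}.$$
The upper bound is achieved by the procedure above.
\end{theo}

The minimax error thus falls from a constant to order $\delta_n^*$ when $\delta$ is multiplied by a constant. The theorem also explains the logarithm in the single linkage condition. The expected \emph{number} of errors can tend to zero only if $\lambda\geq c\log n$, but consistency needs no logarithm.

\begin{rem}
Let $\hat f_i$ be the kernel estimate computed on the $i$th estimated cluster, and $\bar f_i$ the same estimate computed with the true labels. The proof of Theorem~2.1 in \cite{akr} gives
$$\e\|\hat f_i-f_i\|_1\leq\e\|\bar f_i-f_i\|_1+C\varphi_n+Ce^{-cn}$$
for nonempty clusters, with constants depending on the kernel and on a lower bound for $\alpha_i$. Our clusters are nonempty except with probability $Ce^{-cn}$, in which case we move one observation. For $C_0\delta_n^*\leq\delta\leq\delta_0$, the excess over the oracle risk is therefore $\mathcal O(\delta_n^*)$. An oracle rate $n^{-s/(2s+1)}$ is preserved if $s/(2s+1)\leq\beta/(\beta+d-1)$, which always holds in the plane.
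\end{rem}

\section{Conclusion}
\label{sec:concl}
For two nearly uniform clusters separated by a Lipschitz graph in dimension $d\geq2$, the separation required by the two-step method can be improved by a factor $(\log n)^{1/d}$ and by no more. For $\beta$-H\"older graphs the exact order is $n^{-\beta/(\beta+d-1)}$. Our constants $c_0$ and $C_0$ are far apart, and we do not know whether the transition occurs at a single value of $\lambda$. Proposition~\ref{pro:unif} also raises the question of the threshold when $\eta$ tends to zero with $n$, or when $g$ is smooth on each cluster.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{theo:hide}}
We start from a thick flat gap on a coarse lattice and refine it repeatedly. Each refinement makes the gap thinner, displaces it at random and adds decoys. The likelihood is a polynomial in the amplitudes attached to the finest lattice. Integrating out one refinement lowers the degree of every isolated factor of this polynomial. When $\lambda$ is small, all the factors become constant before the coarse lattice is reached, with high probability.

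\subsubsection{Configurations}
Elements $v=(v',v_d)$ of $\Z^d$ are called \emph{cells}. On lattices, $|\cdot|$ is the supremum norm, and distances, diameters and connectedness refer to it. Put $w=8\cdot22^d$. A set of cells is \emph{small} if it is nonempty and has diameter at most $w$.

A \emph{height function} is a $1$-Lipschitz map $h:\Z^{d-1}\to\Z$. Its \emph{sheet} is
$$\Sigma(h)=\{v\in\Z^d:|v_d-h(v')|\leq2\}.$$
The \emph{germ} of $h$ at $v\in\Sigma(h)$ is the array $(h(v'+z)-v_d)_{|z|\leq2}$. Its entries are bounded by $4$, so the set $\cT$ of all germs is finite. By translation, every germ can occur at every cell.

Let $B\geq3w$ be an integer, to be fixed in Lemma~\ref{lem:refine}. Define $\theta_0>0$ by $\cosh\theta_0=5/\eta$. For $j\geq0$, set
$$k_j=j+2,\quad H_j=B^{k_j},\quad R_j=2dH_j,\quad\theta_j=\theta_0+\frac j{j+1},\quad\eta_j=\frac1{\cosh\theta_j}.$$
There is one copy of $\Z^d$ for each \emph{level} $j$. The \emph{parent} of a cell $v$ of level $j$ is the cell $v\up=(\lfloor v'/R_j\rfloor,\lfloor v_d/H_j\rfloor)$ of level $j+1$. For a set $S$ of cells of level $j$, let $S^+$ be the set of cells of level $j+1$ within distance $5$ of $\{v\up:v\in S\}$.

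A \emph{configuration} of level $j$ gives each cell $v$ a state $(\tau_v,u_v)$, made of a germ $\tau_v\in\cT$ and an \emph{amplitude} $u_v\in[-\eta_j,\eta_j]\cup\{1\}$. We require that one of the following holds:
\begin{itemize}
\item no amplitude equals $1$ (the configuration is \emph{gapless});
\item for some height function $h$, the cells of amplitude $1$ are exactly those of $\Sigma(h)$, and each of them carries the germ of $h$ at that cell (the configuration \emph{has height $h$}).
\end{itemize}
For a finite set $S$ and an integer $q\geq0$, let $\cP(S,q)$ be the space of functions of a configuration that can be written as a polynomial of total degree at most $q$ in $(u_v)_{v\in S}$, with coefficients depending only on $(\tau_v)_{v\in S}$.

\subsubsection{One refinement}
\begin{lem}
\label{lem:refine}
If $B$ is large enough in terms of $d$ and $\eta$, then for every $j\geq0$ there is a Markov kernel $\cK_j$, from configurations of level $j+1$ to configurations of level $j$, with the following properties.
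\begin{enumerate}
\item[(a)] A gapless input gives a gapless output. An input of height $h$ gives an output of some height $\tilde h$, with $H_j\inf h\leq\tilde h\leq H_j(\sup h+1)$.
\item[(b)] If $W_1^+,W_2^+,\dots$ are pairwise disjoint then, for each input, the restrictions of the output to $W_1,W_2,\dots$ are independent.
\item[(c)] If $F\in\cP(W,q)$, then $\cK_jF\in\cP(W^+,q)$.
\item[(d)] If moreover $W$ is small, then $\cK_jF\in\cP(W^+,q-k_j)$ when $q\geq k_j$, and $\cK_jF$ is constant when $q<k_j$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} We write $k,H,R,\theta$ for $k_j,H_j,R_j,\theta_j$, and $\theta'$ for $\theta_{j+1}$. Note that $\theta'-\theta\geq k^{-2}$. In this proof, constants depend on neither $j$ nor $B$. The input is denoted by $(\tau_b,u_b)_{b\in\Z^d}$.

\paragraph{Step 1: a thinner random sheet.}
Let $(\xi_b)$ be independent uniform variables on $[0,1]$, indexed by the cells of level $j+1$. Let $\Lambda(s)=\prod_{i<d}(1-|s_i|)_+$. For a height function $h$, define
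$$\bar h(s)=\sum_{z\in\Z^{d-1}}\Lambda(s-z)\big(h(z)+\xi_{(z,h(z))}\big),\qquad h^\xi(v')=\lfloor H\bar h(v'/R)\rfloor.$$
The multilinear interpolant $\bar h$ is $2(d-1)$-Lipschitz and $R=2dH$. Hence $h^\xi$ is a height function, and it satisfies the bounds in (a). The new sheet lies well inside the old one:
\begin{equation}
\label{eq:inside}
\dist\big(v,\Sigma(h^\xi)\big)\leq w\quad\Longrightarrow\quad v\up\in\Sigma(h).
\end{equation}
Indeed, such a cell satisfies $|v_d-h^\xi(v')|\leq2w+2<H$. With $z=\lfloor v'/R\rfloor$, we also have $H(h(z)-1)\leq h^\xi(v')\leq H(h(z)+2)$. Thus $h(z)-2<v_d/H<h(z)+3$, which proves \eqref{eq:inside}.

Given a cell $v$ of level $j$ with parent $b$, take any height function $h$ whose germ at $b$ is $\tau_b$. We \emph{mark} $v$ if $v\in\Sigma(h^\xi)$, and we then let $\tilde\tau_v$ be the germ of $h^\xi$ at $v$. This only involves $h(z)$ for $|z-b'|\leq2$. The outcome is therefore independent of the choice of $h$, and is determined by $\tau_b$ and the variables $\xi$ within distance $4$ of $b$. Amplitudes play no role in it. Let $\cM$ be the set of marked cells.

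For $v$ to be marked, $H\bar h(v'/R)$ must fall in a given interval of length $5$. One of the uniform variables in this sum has a coefficient at least $2^{1-d}H$. Hence
\begin{equation}
\label{eq:rare}
\p(v\in\cM)\leq5\cdot2^{d-1}/H.
\end{equation}
If the input has height $h$, then by \eqref{eq:inside} the marked cells whose parent has amplitude $1$ are exactly those of $\Sigma(h^\xi)$, and $\tilde\tau_v$ is the germ of $h^\xi$ there. A second use of \eqref{eq:inside} gives, for every input:
\begin{equation}
\label{eq:dicho}
\begin{array}{l}\text{if $S$ is small and $\p(S\subset\cM)>0$, then either all the parents}\\ \text{of the cells of $S$ have amplitude $1$, or none has.}\end{array}
\end{equation}

\paragraph{Step 2: amplitudes of the marked cells.}
Let $T_a$ be the Chebyshev polynomials and $\nu_0$ the arcsine law on $[-\eta_j,\eta_j]$. Set $\psi_0=1$ and
$$\psi_a(u)=2\cosh(a\theta)\,T_a(u/\eta_j)\quad(a\geq1),\qquad e_a(u)=\frac{T_a(u/\eta_{j+1})}{\cosh(a\theta')}\quad(a\geq0).$$
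We put $e_a=0$ for $a<0$. For $a\geq0$ we have $e_a(1)=1$, and $|e_a(u)|\leq2e^{-a\theta'}$ if $|u|\leq\eta_{j+1}$.

Let $Q_1$ be the point mass at $1$. For $|u|\leq\eta_{j+1}$, let $Q_u$ have density $\sum_{a\geq0}e_a(u)\psi_a$ with respect to $\nu_0$. This series converges uniformly and has integral $1$. In both cases, every polynomial $F=\sum_ac_aT_a(\cdot/\eta_j)$ satisfies
\begin{equation}
\label{eq:cheb}
\int F\,dQ_u=\sum_ae_a(u)\int F\psi_a\,d\nu_0=\sum_ac_a\cosh(a\theta)\,e_a(u).
\end{equation}
To see that $Q_u$ is nonnegative, write $u=\eta_{j+1}\cos\phi$. Then \eqref{eq:cheb} is the value at $s=\theta$ of
$$(\phi,s)\mapsto\sum_ac_a\cos(a\phi)\frac{\cosh(as)}{\cosh(a\theta')}.$$
This function is harmonic, periodic in $\phi$, and equal to $F(\eta_j\cos\phi)$ for $s=\pm\theta'$. By the maximum principle, $\int F\,dQ_u\geq0$ whenever $F\geq0$ on $[-\eta_j,\eta_j]$. So $Q_u$ is a probability measure.

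Let $Q_{t,u}$ be the law of a state with germ $t$ and amplitude drawn from $Q_u$. Let $\nu$ be the product of the uniform law on $\cT$ and $\nu_0$. Define a function of one state by
$$\psi_{t,a}(\tau,u)=\#\cT\;\1\{\tau=t\}\,\psi_a(u)-\1\{a=0\}.$$
On functions that are polynomial in the amplitude, \eqref{eq:cheb} reads
\begin{equation}
\label{eq:expand}
Q_{t,u}-\nu=\sum_{a\geq0}e_a(u)\,\psi_{t,a}\,\nu.
\end{equation}
For a small set $S$, $\bt\in\cT^S$ and $\ba\in\{0,1,\dots\}^S$, let $\|\ba\|=\sum_va_v$ and $\Psi_{\bt,\ba}=\bigotimes_{v\in S}\psi_{t_v,a_v}$. This function is bounded by $Ce^{\theta\|\ba\|}$, and its $\nu$-integral in any one of its variables is zero. By the orthogonality of Chebyshev polynomials,
\begin{equation}
\label{eq:orth}
\int F\,\Psi_{\bt,\ba}\,d\nu^{\otimes W}=0\qquad\text{if }S\subset W,\ F\in\cP(W,q)\text{ and }\|\ba\|>q.
\end{equation}

\paragraph{Step 3: decoys.}
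For each small set $S$, let $b(S)$ be the parent of its first cell in lexicographic order. Let
$$\zeta_S(\bt)=\p\big(S\subset\cM\text{ and }\tilde\tau_v=t_v\text{ for all }v\in S\big).$$
Define a function of the states in $S$ by
\begin{equation}
\label{eq:Phi}
\Phi_S=\sum_{\bt:\,\zeta_S(\bt)>0}\zeta_S(\bt)\sum_{\ba}\Big[e_{\|\ba\|-k}(u_{b(S)})-\prod_{v\in S}e_{a_v}(u_{v\up})\Big]\Psi_{\bt,\ba}.
\end{equation}
The second term in the bracket will cancel the contribution of the marked cells. The first one replaces it by a term of lower degree, which takes the same value on the gap when $\|\ba\|\geq k$.

We bound $\Phi_S$ using \eqref{eq:dicho}. If all the parents have amplitude $1$, the bracket equals $-\1\{\|\ba\|<k\}$. If none has, its absolute value is at most $Ce^{(k-\|\ba\|)\theta'}$. The latter bound thus holds in both cases. Moreover $\sum_\bt\zeta_S(\bt)\leq C/H$ by \eqref{eq:rare}. The series therefore converges uniformly, and
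\begin{equation}
\label{eq:Phibound}
\|\Phi_S\|_\infty\leq\frac CH\,e^{k\theta'}\big(1-e^{-(\theta'-\theta)}\big)^{-\#S}\leq C\,k^{2(w+1)^d}\Big(\frac{e^{\theta_0+1}}B\Big)^k.
\end{equation}
For large $B$, this is as small as we wish, uniformly in $k\geq2$.

The sets that receive decoys are selected by a hard-core rule of Mat\'ern type. Attach independent uniform variables $U_S$, independent of $\xi$, to the small sets. Call $S$ \emph{active} if $\dist(S,\cM)>w$ and $U_S>U_{S'}$ for every other small set $S'$ with $\dist(S,S')\leq w$. Distinct active sets are at distance greater than $w$. By \eqref{eq:rare}, the probability $\rho_S$ that $S$ is active is at least a constant $c>0$ for large $B$. By \eqref{eq:Phibound}, we can fix $B$ so that $\|\Phi_S\|_\infty\leq\rho_S$ for all $j$, all $S$ and all inputs.

We now define $\cK_j$. Given $\xi$ and $U$, draw independently
\begin{itemize}
\item the state of each marked cell $v$ from $Q_{\tilde\tau_v,u_{v\up}}$;
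\item the states in each active set $S$ from $(1+\Phi_S/\rho_S)\,\nu^{\otimes S}$;
\item the state of each remaining cell from $\nu$.
\end{itemize}

\paragraph{Step 4: verification.}
Amplitude $1$ appears exactly at the marked cells whose parent has amplitude $1$. So (a) follows from Step~1, with $\tilde h=h^\xi$.

To draw the state of $v$, one needs the marks within distance $2w$ of $v$, and independent variables attached to cells or small sets contained in the ball of radius $3w$ around $v$. Since $H\geq3w$, all these cells have their parents within distance $1$ of $v\up$. Hence the input states and the variables $\xi$ that are used are indexed by $\{v\}^+$. Disjoint sets $W_i^+$ therefore call on disjoint families of independent variables, which proves (b).

For (c), we may assume that $F$ is a product over $v\in W$ of a function of the germ at $v$ and a power $q_v$ of the amplitude at $v$, with $\sum q_v\leq q$. Condition on $\cM\cap W$, on the germs $\tilde\tau_v$ of these cells, and on the list of active sets that meet $W$. There are finitely many outcomes. Their probabilities, like the relevant $\zeta_S$ and $\rho_S$, depend only on the input germs in $W^+$. The conditional expectation of $F$ is a product. By \eqref{eq:cheb}, a marked cell $v$ contributes a polynomial of degree at most $q_v$ in $u_{v\up}$. By \eqref{eq:orth} and \eqref{eq:Phi}, an active set $S$ contributes a polynomial of degree at most $\sum_{v\in S\cap W}q_v$ in the input amplitudes in $W^+$. The other cells contribute constants. This proves (c).

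Finally, let $W$ be small. If $W$ meets $\cM$, it meets no active set. Otherwise it meets at most one. An active set not contained in $W$ has no effect on $W$, because $\Phi_S$ integrates to zero in each variable. Given $\xi$ and $U$, the law of the output on $W$ is therefore
$$\nu^{\otimes W}+\sum_{\emptyset\neq S\subset W}\bigg[\1\{S\subset\cM\}\bigotimes_{v\in S}\big(Q_{\tilde\tau_v,u_{v\up}}-\nu\big)+\1\{S\text{ active}\}\frac{\Phi_S}{\rho_S}\,\nu^{\otimes S}\bigg]\otimes\nu^{\otimes(W\setminus S)}.$$
Integrate $F\in\cP(W,q)$, take the expectation, and use \eqref{eq:expand}--\eqref{eq:Phi}. The products $\prod_ve_{a_v}(u_{v\up})$ cancel, and there remains
$$\cK_jF=\int F\,d\nu^{\otimes W}+\sum_{\emptyset\neq S\subset W}\sum_\bt\zeta_S(\bt)\sum_{k\leq\|\ba\|\leq q}e_{\|\ba\|-k}(u_{b(S)})\int F\,\Psi_{\bt,\ba}\,d\nu^{\otimes W}.$$
The last sum has degree at most $q-k$, and it is empty if $q<k$. This proves (d).\hfill$\square$

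\subsubsection{The priors}
We take $c_0\leq1$, so that $\delta\leq n^{-1/d}$ is as small as needed for $n\geq n_0$. Let $\ell=K\delta^{1/\beta}$, where $K\geq1$ is a constant. Identify a cell $v$ of level $0$ with the box
$$\ell\big(v'+[0,1)^{d-1}\big)\times\delta[v_d,v_d+1),$$
and a cell of higher level with the union of its descendants.

Let $\chi\geq0$ be a $C^\infty$ function supported in $(-1,1)^{d-1}$ whose integer translates sum to $1$. For a height function $h$, put
$$\gamma_h(x')=\delta\sum_z\chi(x'/\ell-z)\,h(z).$$
Since $h$ is $1$-Lipschitz, the derivatives of $\gamma_h$ of order $i\in\{1,\dots,m+1\}$ are bounded by $C\delta\ell^{-i}$. For $\ell\leq1$, the derivatives of orders $1,\dots,m$ and the H\"older constant are thus at most $C\delta\ell^{-\beta}=CK^{-\beta}$. We fix $K$ so that this is at most $L$.

When $\lfloor x'/\ell\rfloor=z$, we have $|\gamma_h(x')/\delta-h(z)|\leq1$. So the gap around $\gamma_h$ is covered by the boxes of $\Sigma(h)$. Moreover, over the box of a cell $v\in\Sigma(h)$, the function $\gamma_h$ is determined by the germ of $h$ at $v$. For a configuration $\omega$ of level $0$ and $x$ in the box of $v$, we may therefore set
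$$G_\omega(x)=1-u_v\,\1\{|x_d-\gamma_h(x')|<\delta/2\},$$
where $h$ is any height function with germ $\tau_v$ at $v$. As a function of $\omega$, this belongs to $\cP(\{v\},1)$.

If $\omega$ is gapless, then $|G_\omega-1|\leq\eta/5$ everywhere. If $\omega$ has height $h$, then $G_\omega$ vanishes on $V_{\gamma_h}$ and $|G_\omega-1|\leq\eta/5$ elsewhere. For $\delta\leq\eta/5$, the integral of $G_\omega$ over the cube lies in $[1-2\eta/5,1+\eta/5]$. The density $g_\omega=G_\omega/\int G_\omega$ then satisfies $|g_\omega-1|\leq\eta$ outside the gap.

Let $D_j=H_0\cdots H_{j-1}$, and let $J\geq1$ be the largest integer with $D_J\leq\delta^{-1/2}$. Since $H_J\leq H_{J-1}^{3/2}\leq D_J^{3/2}$,
\begin{equation}
\label{eq:DJ}
\delta^{-1/5}\leq D_J\leq\delta^{-1/2}.
\end{equation}
Start from a fixed configuration of level $J$, and apply $\cK_{J-1},\dots,\cK_0$ to obtain $\omega$. For a gapless starting configuration, let $\mu_0$ be the law of $g_\omega$. For a starting configuration of constant height $h_J=\lfloor y/(\delta D_J)\rfloor$, let $\mu_y$ be that law. In the second case, (a) shows that the final height function takes values in $[D_Jh_J,D_J(h_J+2)]$. Hence $\|\gamma-y\|_\infty\leq2\delta D_J\leq\delta^{1/3}$. The priors are thus carried by $\cG_0$ and $\cG(\delta)$, as required.

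\subsubsection{Integrating out the levels}
Let $\Pi$ be a Poisson process of intensity $8n$ on the cube, independent of $\omega$. Keep each $x\in\Pi$ independently with probability $G_\omega(x)/2$. Given $\omega$, the kept points form a Poisson process of intensity $4nG_\omega$, whose total mass is at least $2n$. With probability at least $1-e^{-n/4}$ there are $n$ of them or more, and $n$ of them chosen at random form a sample from $g_\omega$. Up to an error $2e^{-n/4}$, it is therefore enough to compare, under the two priors, the joint law of $\Pi$ and of the set of kept points.

Fix $\Pi$ and a subset of it. Given $\omega$, the probability that exactly this subset is kept is $\prod_{x\in\Pi}F_x(\omega)$, where $F_x(\omega)$ is either $G_\omega(x)/2$ or $1-G_\omega(x)/2$. We follow this product through the levels by means of \emph{packets}. A packet is a pair $(S,q)$ made of a finite connected set of cells and an integer $q\geq0$, its degree.

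At level $0$, each $x\in\Pi$ gives one packet $(\{v\},1)$, where $v$ is the cell containing $x$. To go from level $j$ to level $j+1$, link two packets when their sets $S^+$ intersect. Each connected component of the resulting graph is treated as follows.
\begin{itemize}
\item If it consists of a single packet $(S,q)$ with $\#S\leq w$, this packet \emph{pays a toll}: it becomes $(S^+,q-k_j)$ if $q\geq k_j$, and it is deleted otherwise.
\item Any other component $\{(S_i,q_i)\}$ becomes the packet $(\bigcup_iS_i^+,\sum_iq_i)$.
\end{itemize}
The new sets are connected, and the whole evolution depends only on $\Pi$.

A connected set with at most $w$ cells is small. By induction, (b), (c) and (d) show that the conditional expectation of $\prod_xF_x$ given the configuration of level $j$ is a constant times a product with one factor in $\cP(S,q)$ for each packet $(S,q)$ of level $j$. If no packet reaches level $J$, this expectation does not depend on the starting configuration. Hence
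\begin{equation}
\label{eq:tv}
\mathrm{TV}\big(P^n_{\mu_y},P^n_{\mu_0}\big)\leq\p(\text{some packet reaches level }J)+2e^{-n/4}.
\end{equation}

\subsubsection{Packets die out}
Define the size of a packet by $\sigma(S)=\lceil\#S/w\rceil$. A connected set $S$ is covered by a walk with at most $2\#S$ vertices. Cut this walk into at most $1+2\#S/H_j$ pieces with at most $H_j$ vertices each. The cells of one piece have at most $2^d$ parents. Therefore
$$\#S^+\leq11^d\,2^d\,(1+2\#S/H_j)\leq22^d(1+\sigma(S))\leq w\,\sigma(S)/4.$$
A component of total size $s$ thus produces a packet of size at most $\lceil s/4\rceil$. This is at most $s/2$ unless $s=1$, which is exactly the case of a toll.

Suppose that some packet reaches level $J$, and consider only the packets that lead to a packet of level $J$. Let $\Pi^*\neq\emptyset$ be the set of points from which they originate. Let $\sigma_j$ be their total size at level $j$, and $A_j$ the number of them that pay a toll between levels $j$ and $j+1$. Degrees add up under merging and never become negative, so
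$$\sigma_0=\#\Pi^*,\qquad\sigma_{j+1}\leq\frac{\sigma_j}2+A_j,\qquad\sum_{j<J}k_jA_j\leq\#\Pi^*.$$
Since $k_0=2$ and $k_{j+1}\leq\frac32k_j$, we obtain
$$\sum_{j\leq J}k_j\sigma_j\leq2\,\#\Pi^*+\frac34\sum_{j<J}k_j\sigma_j+\frac32\,\#\Pi^*,\qquad\text{whence}\qquad\sum_{j\leq J}k_j\sigma_j\leq14\,\#\Pi^*.$$

For $E\subset\Pi$, let $N_j(E)$ be the number of cells of level $j$ that meet $E$. Each cell meeting $\Pi^*$ belongs to one of the packets considered, so $N_j(\Pi^*)\leq w\sigma_j$. Put $\kappa=2d+1+5d(r+2)$ and
$$\mathcal W_j(E)=B^{14w\kappa\,\#E}\prod_{i<j}H_i^{-\kappa N_i(E)}.$$
We have just shown that $\mathcal W_J(\Pi^*)\geq1$. This weight is multiplicative over the cells of level $J$. So some nonempty $E\subset\Pi$, contained in a single cell of level $J$, satisfies $\mathcal W_J(E)\geq1$.

Let $Z_j$ be the supremum, over cells $v$ of level $j$, of $\e\sum_{\emptyset\neq E\subset\Pi\cap v}\mathcal W_j(E)$. A cell of level $0$ contains on average at most $8n\delta\ell^{d-1}=8K^{d-1}\lambda$ points of $\Pi$. Hence
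$$Z_0\leq\exp\big(8K^{d-1}B^{14w\kappa}\lambda\big)-1\leq1$$
if $c_0$ is small enough. A cell of level $j+1$ has $R_j^{d-1}H_j\leq H_j^{2d}$ children, and the restrictions of $\Pi$ to them are independent. If $Z_j\leq1$, it follows that
$$Z_{j+1}\leq\big(1+H_j^{-\kappa}Z_j\big)^{H_j^{2d}}-1\leq2H_j^{2d-\kappa}Z_j\leq H_j^{-5d(r+2)}Z_j.$$
By induction and \eqref{eq:DJ}, $Z_J\leq\delta^{d(r+2)}$. At most $(2/\delta)^d$ cells of level $J$ meet the cube. Markov's inequality now gives
$$\p(\text{some packet reaches level }J)\leq2^d\delta^{d(r+1)}\leq2^dn^{-r-1}.$$
Together with \eqref{eq:tv}, this proves the theorem.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:lower}}
Part (i) is immediate from Theorem~\ref{theo:hide}. For the other parts, let $y_1=1/4+\delta_n^{1/3}$ and $y_2=1-y_1$, and write $\e_j$ for the expectation under the prior $\mu_{y_j}$. The two laws of the sample are within $2/n$ in total variation. This remains true when the responses are added, since the law of $Y$ given $X$ is fixed.

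Let $I^{(j)}$ be the labels obtained by cutting the cube at $x_d=y_j$. Then $\e_j\,\err(I^{(j)},I)\to0$. The slab $\{y_1<x_d<y_2\}$ and its complement both have probability at least $(1-\eta)/2-o(1)$, uniformly in $g$. Since $\err$ satisfies the triangle inequality,
$$\e_1\,\err(\hat I,I)+\e_2\,\err(\hat I,I)\geq\e_1\,\err(I^{(1)},I^{(2)})-o(1)\geq\frac{1-\eta}2-o(1),$$
uniformly in $\hat I$. This gives (ii).

For large $n$, we have $f_1=p_1$ under the first prior. Under the second, $f_2=p_2$ and $f_1=(1-b)p_1+bp_2$, where $b\geq(1-\eta)/4-o(1)$. Both components are then at distance at least $\Delta_n$ from $p_1$, where $\Delta_n\to(1-\eta)\|p_1-p_2\|_1/4$. Let $\hat\Delta=\min(\Delta_n,\|\hat f_1-p_1\|_1,\|\hat f_2-p_1\|_1)$. The loss is at least $\hat\Delta$ under the first prior and at least $\Delta_n-\hat\Delta$ under the second. The two Bayes risks add up to at least $\Delta_n(1-2/n)$, which gives (iii).\hfill$\square$

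\subsection{Proof of Proposition~\ref{pro:unif}}
Fix an integer $K\geq2$ and suppose that $\delta\leq1/(2K)$. The functions of $\Gamma$ are uniformly Lipschitz. We can thus split $[0,1]^{d-1}$ into equal cubes $Q$, whose number depends on $K$ but not on $n$, on which they oscillate by at most $1/(4K)$. Over each $Q$, consider the boxes $Q\times[(i-1)/K,(i+1)/K]$ for $1\leq i<K$. Select one with the fewest observations, and cut at its mid-height.

One of these boxes contains the whole part of the gap lying over $Q$. Its probability is smaller, by at least $\delta\,\mathrm{Leb}(Q)$, than that of any box over $Q$ which avoids the gap. By Chebyshev's inequality, all the selected boxes meet the gap with probability at least $1-C_K/(n\delta^2)$. The cut is then everywhere within $2/K$ of $\gamma$. Thus $\varphi_n\leq8/K+C_K/(n\delta^2)$, and it suffices to let $K$ tend to infinity slowly enough.\hfill$\square$

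\subsection{Proof of Theorem~\ref{theo:upper}}
\paragraph{Upper bound.}
We use a localized form of the classical approximation of H\"older graphs by chains of polynomial pieces (see for instance \citealp{adh}). Let $\ell=1/\lceil(\varepsilon\delta)^{-1/\beta}\rceil$, where $\varepsilon$ is a small constant. Split $[0,1]^{d-1}$ into $N=\ell^{1-d}$ cubes $Q_1,\dots,Q_N$ of side $\ell$, ordered so that consecutive cubes share a face.

Let $\gamma$ be the true function. For $\tilde\gamma\in\Gamma$, put $\Delta=(\tilde\gamma-\gamma)/\delta$. Write the Taylor polynomial of degree $m$ of $\Delta$ at the center $z_i$ of $Q_i$ in the variable $(x'-z_i)/\ell$, and round its coefficients to $\varepsilon\Z$. Call the result $P_i$. For small $\varepsilon$, we have $|\Delta-P_i|\leq1/8$ on $Q_i$ and on the adjacent cubes.

Call $i$ \emph{bad} if $\sup_{Q_i}|P_i|\geq1/2$. By the equivalence of norms on polynomials of degree at most $m$, we then have $|P_i|\geq3/8$ on a subset of $Q_i$ of measure at least $c\ell^{d-1}$. Consider
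$$W_i=\Big\{x:\ x'\in Q_i,\ |P_i(x')|\geq\tfrac38,\ \tfrac18<\mathrm{sign}(P_i(x'))\Big(\frac{x_d-\gamma(x')}\delta-P_i(x')\Big)<\tfrac38\Big\}.$$
This set is contained in $V_{\tilde\gamma}\setminus V_\gamma$ and has probability at least $c\lambda/n$. It depends on $\tilde\gamma$ only through $P_i$.

Fix $i$ and $s$, and suppose that $i$ belongs to a maximal run of $s$ consecutive bad indices. We claim that, for a constant $C_1$, there are at most $C_1^s$ possibilities for the run and its polynomials, and that $|\Delta|\leq C_1^s$ on $Q_i$. Indeed, consecutive polynomials differ by at most $1/4$ on both of their cubes. Each polynomial thus leaves at most $C$ choices for its neighbor, and $1+\sup_{Q_j}|P_j|$ changes by at most a constant factor at each step. If $s<N$, the run is adjacent to an index that is not bad. The polynomial at that index is bounded and takes at most $C$ values, so the claim follows. If $s=N$, we use instead $|\Delta|\leq1/\delta$, which leaves at most $(C/\delta)^C$ choices for $P_1$, together with $\log(1/\delta)\leq\beta N$.

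Let $E_{i,s}$ be the event that, for one of these possibilities, the $s$ disjoint sets $W_j$ of the run contain none of $X_2,\dots,X_n$. Then $\p(E_{i,s})\leq C_1^se^{-c\lambda s}$. If $X_1$ is misclassified, it lies between the graphs of $\gamma$ and $\hat\gamma$, outside both gaps. For $\tilde\gamma=\hat\gamma$ we then have $|\Delta(X_1')|\geq1$, so the index $i$ with $X_1'\in Q_i$ is bad. Hence, for some $s$, the event $E_{i,s}$ occurs and $X_1$ is within vertical distance $C_1^s\delta$ of the graph of $\gamma$. Since $X_1$ is independent of these events and $g\leq2$,
$$\p(\hat I_1\neq I_1)\leq\sum_{i=1}^N\sum_{s\geq1}4\ell^{d-1}C_1^s\delta\;\p(E_{i,s})\leq4\delta\sum_{s\geq1}\big(C_1^2e^{-c\lambda}\big)^s\leq C\delta e^{-c\lambda}$$
when $C_0$ is large enough. The same argument applies to every observation.

\paragraph{Lower bound.}
We follow Assouad's method. Split $[0,1]^{d-1}$ into cubes $Q$ of side $\ell=1/\lfloor(K\delta)^{-1/\beta}\rfloor$. Let $b_Q$ be rescaled copies of a smooth function with values in $[0,1]$, such that $b_Q$ is supported inside $Q$ and equals $1$ on the concentric cube $Q'$ of side $\ell/2$. For $K$ large and $\delta_0$ small, all the functions
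$$\gamma_\sigma=\tfrac12+2\delta\sum_Q\sigma_Qb_Q,\qquad\sigma_Q\in\{0,1\},$$
belong to $\Gamma$, and the uniform density $g_\sigma$ on the complement of $V_{\gamma_\sigma}$ belongs to $\cG(\delta)$. Draw $\sigma$ uniformly.

The box $Q'\times(\frac12+\frac\delta2,\frac12+\frac{3\delta}2)$ never meets the gap, and its points have label $2-\sigma_Q$. When $X_1$ falls in it, predicting $I_1$ amounts to testing $\sigma_Q$ from the other observations. If $\sigma$ and $\tilde\sigma$ differ only at $Q$, then
$$\int\min\big(g_\sigma^{\otimes(n-1)},g_{\tilde\sigma}^{\otimes(n-1)}\big)\geq(1-2\delta\ell^{d-1})^n\geq e^{-C\lambda}.$$
The test therefore fails with probability at least $e^{-C\lambda}/2$. The boxes have total volume $2^{1-d}\delta$, so $\varphi_n^*(\delta)\geq2^{-d}\delta e^{-C\lambda}$.\hfill$\square$

\end{document}
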